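# The price of not knowing the restart length in GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that restarted GMRES, with the best fixed restart length for a given linear system, meets a fixed tolerance with work $W$, a cycle of $\ell$ steps costing of order $\ell^2$. We determine the work needed by a strategy that must choose its restarts as it goes. The setting is exact arithmetic, plain restarts, and the worst case over nonsingular systems. A strategy that never returns to an earlier cycle needs work of order $W^2$. If returns are allowed and decisions are based on the Hessenberg matrices, the order is $W^{4/3}$, with or without randomization. If all computed vectors may also be examined free of charge, it is $W^{5/4}$ for deterministic strategies and $W\log W$ for randomized ones. All four bounds are attained. Up to logarithmic factors, the first three hold for matrices with condition number at most 2.

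## 1. Introduction

The restarted method GMRES(m) of Saad and Schultz [12] limits the cost of orthogonalization in solving a real system $Ax=f$. By Table 1 of [12], a cycle of $\ell$ steps takes $c(\ell)N$ multiplications, where

$$c(\ell)=\ell^2+\tau\ell+1,\qquad \tau=3+NZ/N. \tag{1}$$

Here $N$ is the order of $A$ and $NZ$ is its number of nonzero entries. The saving over the unrestarted method depends on a good choice of $m$, and in the experiments of [12] the best value is found by trial. Rules that vary $m$ during the run were later proposed by Joubert [10], by Sosonkina, Watson, Kapania and Walker [14], and by Baker, Jessup and Kolev [1]. We ask how close any such rule can come to the best fixed $m$.

Restarted GMRES is known to behave irregularly. Embree [8] gave systems on which GMRES(1) succeeds and GMRES(2) stalls. Following Greenbaum, Pták and Strakoš [9], several authors have prescribed the residual norms, and also the Ritz values, of a restarted run [15, 6, 13]. These constructions control one restart schedule at a time, whereas a lower bound for adaptive rules must control all schedules at once. The recent lower bounds in [4, 5] count matrix-vector products, a measure under which restarting never helps. We know of no earlier bound for the present problem.

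Table 1 gives the answer. The classes of strategies are defined in section 2.

**Table 1.** Worst-case work when the best GMRES(m) needs work at most $W$.

| Strategies | Work |
|---|---|
| One-way, deterministic or randomized | $\Theta(W^2)$ |
| Hessenberg, deterministic or randomized | $\Theta(W^{4/3})$ |
| Informed, deterministic | $\Theta(W^{5/4})$ |
| Informed, randomized | $\Theta(W\log W)$ |

The usual adaptive rules are one-way, and the first bound is attained by never restarting. In the worst case, therefore, no such rule improves on the order guaranteed by full GMRES.

All four lower bounds come from one family of systems. The length of the first cycle selects one of $n$ branches. Short cycles cannot advance along a branch, and only one branch leads to a small residual. A restart preserves the roots of the residual polynomial, and we use these roots to hide the good branch from the others.

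The idea of choosing an inner product that makes given residuals minimal is discussed by Eiermann and Ernst [7]. Once the family is built, our counting arguments adapt those for choosing among several algorithms [11] and for task systems [3], with the standard doubling and averaging arguments of competitive analysis [2].

Section 2 defines the strategies and proves the upper bounds. Section 3 contains the construction and the lower bounds, and section 4 treats well conditioned matrices.

## 2. Restart strategies

Fix $\tau\ge0$ in (1) and a tolerance $0<\epsilon\le1/2$. Constants may depend on these two numbers. Arithmetic is exact, $A$ is nonsingular, and $r_0=f-Ax_0\ne0$.

A *cycle* is a run of unrestarted GMRES, and its starting point counts as one of its iterates. In one move, a *strategy* either adds a step to an existing cycle or takes the first step of a new one. A new cycle may start at $x_0$ or at any iterate already produced. The *work* is the sum of $c(\ell)$ over the lengths $\ell$ of all cycles. The strategy *succeeds* when some iterate has residual norm at most $\epsilon\|r_0\|$.

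- A *Hessenberg* strategy sees only the initial residual norm and the Hessenberg matrix of each cycle. These determine all residual norms, Ritz values and harmonic Ritz values.
- An *informed* strategy also sees all Arnoldi vectors and may compute with them at no cost.
- A strategy of either kind is *one-way* if it extends only its newest cycle and opens new cycles only at iterates of that cycle.

Let $W_*$ be the least work with which GMRES(m) succeeds, over all $m$. For a class of strategies, let $F(W)$ be the infimum of the budgets $B$ for which some strategy in the class, using work at most $B$, succeeds with probability at least $2/3$ on every system with $W_*\le W$. Table 1 describes $F(W)$ as $W\to\infty$.

We write residuals as $p(I-A)r_0$ with $p(1)=1$. A cycle of length $\ell$ starting at $p$ minimizes the residual over the products $pq$ with $\deg q\le\ell$ and $q(1)=1$. Its *reach* is $\deg p+\ell$. Its Hessenberg data are equivalent to the Gram matrix of the vectors represented by $p,zp,\dots,z^\ell p$.

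Let $D$ denote the greatest reach attained so far. It grows by at most one per move, and when it grows the new Arnoldi vector is represented by a known polynomial of degree $D$. An informed strategy therefore knows $r_0,Ar_0,\dots,A^Dr_0$.

By *trial* $(m,U)$ we mean GMRES(m), started at $x_0$ and halted before its work exceeds $U$. It takes at most $U/m+\sqrt U$ steps. If $U\ge W_*$, some trial with $m\le\sqrt U$ succeeds. Both algorithms below stop at the first success.

**Algorithm 1: Hessenberg strategy**

```
For U = 1, 2, 4, ... do:
  1. Run trial (m,U) for every m <= U^(1/3).
  2. Run one cycle of floor(2 U^(2/3)) steps from x_0.
```

If a trial with $m>U^{1/3}$ would succeed, then step 2 succeeds, by the optimality of full GMRES. Each stage costs $O(U^{4/3})$, and the last stage has $U<2W_*$.

**Algorithm 2: Informed strategy**

```
For U = 1, 2, 4, ... and each m <= sqrt(U), in some order, do:
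  1. Simulate trial (m,U) from the known vectors until it ends
     or needs a reach greater than D.
  2. If the simulation ends, run the trial only if it succeeds.
  3. Otherwise run the trial, and then add ceil(sqrt(U)) steps
     to its cycle of greatest reach.
```

Step 3 costs $O(U)$ and raises $D$ by at least $\sqrt U$. For $m>U^{1/4}$ it is executed only while $D<2U^{3/4}$. It is thus executed $O(U^{1/4})$ times per stage, whatever the order.

The $i$th trial of a stage leads to step 3 only if its greatest reach exceeds that of all earlier trials of the stage. For a uniformly random order this has probability at most $1/i$, so the expected cost of the stage is $O(U\log 2U)$.

Finally, full GMRES succeeds within $W_*$ steps. This proves the upper bounds, none of which requires knowledge of $W_*$.

**Proposition 1:** *Full GMRES succeeds with work $O(W_*^2)$, Algorithm 1 with work $O(W_*^{4/3})$, and Algorithm 2 with work $O(W_*^{5/4})$. With a uniformly random order, Algorithm 2 has expected work $O(W_*\log W_*)$.*

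## 3. Lower bounds

### 3.1. The residual polynomials

Choose integers $n\ge2$ and $K\ge2$, and put

$$L=2K,\qquad h=2n+4,\qquad M=2h,\qquad \omega=e^{2\pi i/h},\qquad m_k=3h+k\quad(1\le k\le n+1),$$

$$\Delta=\frac1{n+1},\qquad \theta=\sqrt{\Delta/32},\qquad \delta=\frac{\Delta}{64L}.$$

We call a quantity *moderate* if it is bounded by a fixed polynomial in $n$, $L$ and $1/\epsilon$.

Let $Q_0=1$ and $m_0=0$. For $1\le k\le n+1$, let $Q_k$ be the real polynomial with $\deg(Q_k-z^{m_k})<h$ and

$$Q_k(1)=1,\qquad Q_k(-1)=0,\qquad Q_k(\omega^l)=\delta_{kl}\quad(1\le l\le n+1). \tag{2}$$

Together with their conjugates, these conditions prescribe the values at all $h$th roots of unity. Hence $Q_k$ exists, and its coefficients have modulus at most 2.

For $1\le k\le n$ and $0\le t\le L$, define

$$S_{k,t}=\tfrac12(1+z)\,Q_k\,z^{tM},\qquad d_{k,t}=\deg S_{k,t}=m_k+1+tM .$$

Write $T_t=d_{1,t}$ and $T=T_L$, and note that $T_t\le d_{k,t}<T_t+M/2$. The last polynomial on branch $k$ will be

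$$Y_k=S_{k,L-1}\Big[z^M+(\theta^{-1}-1)\Big(1-\frac{1+z+\dots+z^{h-1}}h\Big)\Big].$$

The bracket equals 1 at $z=1$ and $\theta^{-1}$ at the other $h$th roots of unity. Also $\deg(Y_k-S_{k,L})<T$.

Let $V$ be the space of real polynomials of degree less than $N=T^2$. We write $p_i$ for the coefficient of $z^i$ and $|p|$ for the Euclidean norm of the coefficients. We use three subspaces:

- $\mathcal S_0$ is spanned by $Q_0,\dots,Q_{n+1}$ and the $S_{k,0}$;
- $\mathcal S'$ is spanned by these and the $S_{k,t}$ with $1\le t<L$;
- $\mathcal S$ is spanned by these and the $Y_k$.

All elements of $\mathcal S'$ have degree less than $T$.

Two kinds of functionals recover the coordinates in $\mathcal S$. For $1\le k\le n+1$, define real functionals $\alpha_k,\beta_k,\gamma_k$ on $V$ by

$$p(\omega^k)-p(-1)=\alpha_k(p)+\beta_k(p)\frac{1+\omega^k}2,\qquad \gamma_k=\alpha_k+\beta_k .$$

By (2), they vanish on all multiples of $Q_l$ when $l\ge1$ and $l\ne k$. For $1\le k\le n$ and $1\le t\le L$, define

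$$\xi_{k,t}(p)=2\sum_{l=k+1}^{n+1}(-1)^{l-k-1}p_{m_l+tM}.$$

This functional vanishes when $\deg p<d_{k,t}$.

The polynomial $S_{l,u}$ has coefficient $1/2$ at the exponents $m_l+uM$ and $m_{l+1}+uM$. Its other exponents have residues $0,\dots,h$ modulo $M$, which $\xi_{k,t}$ does not read. It follows that $\xi_{k,t}(S_{l,u})=\delta_{kl}\delta_{tu}$ and $\xi_{k,L}(Y_l)=\delta_{kl}$.

In what follows, unmarked sums run over $1\le k\le n$ and $1\le t<L$. For $p\in V$ put

$$\eta_k=\xi_{k,L},\qquad \eta=\sum_k\eta_k,\qquad p'=p-\sum_k\eta_k(p)Y_k,$$

$$\bar p=p'-\sum_{k,t}\xi_{k,t}(p')(S_{k,t}-S_{k,0}),\qquad \phi_{k,t}(p)=\sum_{u=t}^{L-1}\xi_{k,u}(p').$$

We have $p'=p$ when $\deg p<T$, and $\bar p=p$ when $\deg p\le m_{n+1}$. The polynomials $\bar p$ and $p'$ agree at the $h$th roots of unity. For $p\in\mathcal S$ we have $p'\in\mathcal S'$ and

$$\bar p=p'(-1)Q_0+\sum_{k=1}^{n+1}\alpha_k(p')Q_k+\sum_k\beta_k(p')S_{k,0}. \tag{3}$$

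These formulas recover every coefficient of a combination of the spanning polynomials, which therefore form a basis of $\mathcal S$. Adding $p-\bar p$ to the right side of (3) defines a projection $\Pi$ of $V$ onto $\mathcal S$. Since $\operatorname{Im}\omega^k\ge1/h$, all the polynomials, functionals and maps above have moderate norms.

Finally, let

$$\tilde\gamma_k(p)=p(1)-p(-1)-\sum_{1\le l\le n+1,\ l\ne k}\gamma_l(p).$$

This functional equals $\gamma_k$ on $\mathcal S'$, and it vanishes on all multiples of $(1-z)Q_k$.

### 3.2. The inner product

The family has two parameters. The entry $\lambda_k$ of a vector $\lambda$ is the level at which branch $k$ stops. The index $j$ names the good branch, and $j=0$ means that there is none.

**Proposition 2:** *For $\lambda\in\{0,\dots,L-1\}^n$ and $0\le j\le n$, there are inner products $(\cdot,\cdot)_{\lambda,j}$ on $V$ with the following properties.*

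*(a) Their Gram matrices in the monomial basis, and the inverses of these matrices, have moderate norms.*

*(b) We have $\|1\|_{\lambda,j}^2=2$, and $\|Y_j\|_{\lambda,j}=\epsilon$ for $j\ge1$. If $p(1)=1$, then $\|p\|^2_{\lambda,0}>1/2$.*

*(c) Let $p(1)=0$ and $\deg p<T$. Then $p\perp Q_{n+1}$, and $p\perp Q_k$ if $0\le k\le n$ and $\deg p<m_{k+1}$. If $Q_k$ divides $p$, where $1\le k\le n$, then $p\perp S_{k,\lambda_k}$, and $p\perp S_{k,t}$ whenever $t<\lambda_k$ and $\deg p<d_{k,t+1}$.*

*(d) We have $(p,q)_{\lambda,j}=(p,q)_{\lambda,0}$ if $p$ and $q$ both have degree less than $T$, or are both multiples of one $Q_k$ with $k\ge1$, $k\ne j$. Raising $\lambda_k$ from a value $t$ does not change the inner product of polynomials of degree less than $T_{t+1}$.*

**Proof:** We define a form on $\mathcal S$, extend it to $V$, and then perturb it. The same letter denotes a quadratic form and its symmetric bilinear form.

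*The form on $\mathcal S_0$.* Put $P_k=Q_k-Q_{k+1}$ for $0\le k\le n$, and

$$R_k=zQ_k-Q_{k+1}=2S_{k,0}-Q_k-Q_{k+1}\qquad(1\le k\le n).$$

These polynomials vanish at 1, and $\deg R_k\le h$. Each $p\in\mathcal S_0$ has a unique expansion

$$p=p(1)Q_{n+1}+\sum_{k=0}^nu_kP_k+\sum_{k=1}^nv_kR_k,$$

and we set

$$\Gamma_0(p)=p(1)^2+\Delta(|u|^2+|v|^2).$$

Comparing the coefficients of $z^{m_l}$ gives $u_i=p(1)-\sum_{l>i}p_{m_l}$. Since $Q_k=Q_{n+1}+\sum_{i\ge k}P_i$, we obtain

$$\Gamma_0(Q_k,p)=p(1)+\Delta\sum_{i=k}^n\Big(p(1)-\sum_{l=i+1}^{n+1}p_{m_l}\Big). \tag{4}$$

Next, $S_{k,0}=Q_{k+1}+(R_k+P_k)/2$ and $S_{k,0}-Q_k=(R_k-P_k)/2$ are orthogonal for $\Gamma_0$. Thus

$$\Gamma_0(S_{k,0},Q_k)=\Gamma_0(S_{k,0},S_{k,0}). \tag{5}$$

Finally $\gamma_k(p)=u_k-u_{k-1}+v_k-v_{k-1}$ for $1\le k\le n$, with $v_0=0$. Hence

$$\sum_k\gamma_k(p)^2\le8(|u|^2+|v|^2). \tag{6}$$

*The form on $\mathcal S$ and its extension.* For $p\in\mathcal S$ put

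$$\Gamma(p)=\Gamma_0(\bar p)+\delta\sum_{k,t}\phi_{k,t}(p)^2+\theta^2\sum_k\big(\gamma_k(p)^2-\gamma_k(p')^2\big)+\eta(p)^2+\epsilon^2\sum_k\eta_k(p)^2 .$$

On $\mathcal S'$ only the first two terms remain.

For $p\in\mathcal S'$, expand $\Gamma_0(S_{k,0},\bar p)$ by (3). By (5), the two terms with index $k$ combine into a multiple of $\gamma_k(p)$, which we replace by $\tilde\gamma_k(p)$. The resulting expression defines a functional $g_k$ on $V$. It equals $\Gamma_0(S_{k,0},\bar p)$ on $\mathcal S'$ and vanishes on all multiples of $(1-z)Q_k$.

We claim that $\Gamma$ has a symmetric extension $G$ to $V$, of moderate norm, such that for $\deg p<T$,

$$G(Q_k,p)=p(1)+\Delta\sum_{i=k}^n\Big(p(1)-\sum_{l=i+1}^{n+1}\bar p_{m_l}\Big)\qquad(0\le k\le n+1), \tag{7}$$

$$G(S_{k,t},p)=g_k(p)+\delta\sum_{u=1}^t\phi_{k,u}(p)\qquad(0\le t<L). \tag{8}$$

Indeed, for a basis element $s$ of $\mathcal S'$, let $\psi'_s$ be the functional on the right side of (7) or (8). By (4) and the definition of $g_k$, it equals $\Gamma(s,\cdot)$ on $\mathcal S'$. Define

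$$\psi_s(p)=\psi'_s(p')+\sum_k\eta_k(p)\Gamma(s,Y_k),\qquad \psi_{Y_k}(p)=\Gamma(Y_k,\Pi p),$$

and extend linearly in $s\in\mathcal S$. Then $\psi_s=\Gamma(s,\cdot)$ on $\mathcal S$. The symmetric form

$$G(p,q)=\psi_{\Pi p}(q)+\psi_{\Pi q}(p)-\Gamma(\Pi p,\Pi q)$$

satisfies $G(s,\cdot)=\psi_s$, which proves the claim.

*The perturbation.* With $\gamma_0=0$, put

$$E_{\lambda,j}(p)=-2\delta\sum_k\sum_{t=1}^{\lambda_k}\tilde\gamma_k(p')\phi_{k,t}(p)-2\theta\gamma_j(p)\eta(p),$$

$$\|p\|^2_{\lambda,j}=G(p)+E_{\lambda,j}(p)+\Lambda|p-\Pi p|^2 . \tag{9}$$

The constant $\Lambda$ will not depend on $\lambda$ or $j$.

Let $p\in\mathcal S$, and let $u,v$ be the coordinates of $\bar p$. Use $\phi^2-2\gamma\phi\ge\phi^2/2-2\gamma^2$, the inequality (6) for $\bar p$, and $\theta^2+2\delta L=\Delta/16$. This gives

$$\Gamma(p)+E_{\lambda,j}(p)\ge p'(1)^2+\big(\eta(p)-\theta\gamma_j(p)\big)^2+\Phi(p),$$

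where

$$\Phi(p)=\frac\Delta2(|u|^2+|v|^2)+\frac\delta2\sum_{k,t}\phi_{k,t}(p)^2+\epsilon^2\sum_k\eta_k(p)^2 .$$

Since $p(1)=p'(1)+\eta(p)$, for $j=0$ the lower bound equals

$$\tfrac12p(1)^2+\tfrac12\big(p'(1)-\eta(p)\big)^2+\Phi(p).$$

The polynomial $p$ is recovered from $p'(1)$, $u$, $v$, the $\phi_{k,t}(p)$ and the $\eta_k(p)$ by a linear map of moderate norm. Hence the forms $G+E_{\lambda,j}$ and $G+E_{\lambda,0}-\frac12p(1)^2$ are all at least $\mu|p|^2$ on $\mathcal S$, for some $\mu>0$ with $1/\mu$ moderate.

Let $b$ be a moderate bound for their norms on $V$. Writing $p=s+q$ with $s=\Pi p$, each form is at least

$$\tfrac\mu2|s|^2-(b+2b^2/\mu)|q|^2 .$$

With $\Lambda=b+2b^2/\mu+\mu/2$, adding $\Lambda|q|^2$ makes each of them at least $\mu|p|^2/4$. This proves (a) and the inequality in (b). Direct substitution gives $\|1\|^2=1+(n+1)\Delta=2$. Since $Y_j'=0$ and $\gamma_k(Y_j)=\delta_{kj}/\theta$, it also gives $\|Y_j\|_{\lambda,j}^2=1+1+\epsilon^2-2=\epsilon^2$.

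*Orthogonality.* Let $\deg p<T$. The form $E_{\lambda,j}(Q_k,p)$ is zero for $k=0$ and $k=n+1$. For the other $k$ it is a combination of the $\phi_{k,t}(p)$, which vanish when $\deg p\le m_{n+1}$. Thus (7) gives the first part of (c). For $t\le\lambda_k$, equations (8) and (9) give

$$(S_{k,t},p)_{\lambda,j}=g_k(p)-\delta t\,\tilde\gamma_k(p)-\delta\sum_{t<u\le\lambda_k}\phi_{k,u}(p),$$

which proves the second part.

Only $E_{\lambda,j}$ depends on the parameters. Property (d) follows because $\eta$ vanishes below degree $T$, $\phi_{k,t}$ vanishes below degree $T_t$, and $\gamma_j$ vanishes on the multiples of $Q_k$ for $k\ge1$, $k\ne j$. □

### 3.3. The linear systems

Write the Gram matrix of (9) as $C^TC$, with $C$ upper triangular and with positive diagonal. Let $Z$ represent multiplication by $z$ modulo $z^N$. *System* $(\lambda,j)$ is

$$A=C(I-Z)C^{-1},\qquad f=\sqrt2\,e_1,\qquad x_0=0 .$$

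All eigenvalues of $A$ equal 1, and $\|A\|$ and $\|A^{-1}\|$ are moderate. A polynomial $p\in V$ represents the vector $Cp$. Since $C$ is triangular, everything an informed strategy has seen depends only on the inner products of polynomials of degree at most $D$.

A GMRES residual is characterized by its orthogonality to the admissible corrections. Proposition 2(c) therefore determines the following cycles, provided that their reach $d$ is less than $T$.

- A cycle starting at 1 ends at $Q_k$, where $k\le n+1$ is largest with $m_k\le d$.
- A cycle starting at $Q_{n+1}$ stays there.
- For $1\le k\le n$, a cycle starting at $Q_k$, or at $S_{k,u}$ with $u\le\lambda_k$, ends at $S_{k,t}$, where $t\le\lambda_k$ is largest with $d_{k,t}\le d$.

Suppose that $j\ge1$ and $\lambda_j=L-1$. We have $M<m_j<2M$ and $d_{j,L-2}+m_j=T-h+2j-1<T$. So GMRES($m_j$) produces $Q_j,S_{j,1},\dots,S_{j,L-1}$ in its first $L$ cycles. In the next cycle $Y_j$ is a candidate, and the method succeeds. Hence

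$$W_*\le(L+1)c(m_j)=O(Kn^2),\qquad m_j\le7n+12 . \tag{10}$$

Now consider any run, on any system $(\lambda,j)$, whose work is at most a budget

$$B<(K-1)^2M^2. \tag{11}$$

Every reach is less than $N$, and every cycle is shorter than $(K-1)M$. Cycles starting at 1 or at $Q_{n+1}$ thus have reach less than $T_K$.

Every cycle that does not start at 1 descends from an iterate $Q_k$, $k\ge1$, of a cycle that does. We say that it lies in *branch* $k$. All its polynomials are multiples of $Q_k$. A branch is *explored* once one of its cycles attains reach $T_K$.

**Proposition 3:** *Under (11), at most $B/((K-1)M^2)$ branches are explored. Unless $j\ge1$ and branch $j$ is explored, every residual norm exceeds $\|r_0\|/2$.*

**Proof:** Assign level 0 to $Q_k$ and level $t$ to $S_{k,t}$. Take the first cycle of branch $k$ to attain reach $T_K$, together with its ancestors in that branch. An ancestor that advances the level by $u$ has length at least $uM$, so it costs at least $uM^2$. The last cycle, starting at level $t$, has length at least $(K-t-1)M$. The work spent in the branch is therefore at least $(K-1)M^2$.

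If $j\ge1$ and branch $j$ is not explored, each residual polynomial either has degree less than $T$ or is a multiple of some $Q_k$ with $k\ge1$, $k\ne j$. By Proposition 2(d), its norm is the same as for $j=0$. By Proposition 2(b), its squared norm then exceeds $1/2=\|r_0\|^2/4$. □

### 3.4. The four bounds

**Theorem 4:** *For fixed $\tau\ge0$ and $0<\epsilon\le1/2$, the function $F(W)$ has the orders given in Table 1. The lower bounds hold for matrices whose eigenvalues all equal 1 and whose order and condition number are bounded by a power of $W$.*

**Proof:** The upper bounds follow from Proposition 1 and Markov's inequality. For the lower bounds on randomized strategies, it suffices to give a distribution of systems on which every deterministic strategy succeeds with probability at most $1/2$. In each case we take the free parameter as large as the bound (10) permits for the given $W$. All budgets below satisfy (11).

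*One-way strategies.* Take $n=2$, $\lambda=(L-1,L-1)$, $j$ uniform in $\{1,2\}$, and $B=(K-1)^2M^2/2$. Until the strategy enters a branch we have $D<T$, so by Proposition 2(d) its choice of branch is independent of $j$. It can never leave that branch. By Proposition 3 it succeeds with probability at most $1/2$. Here $W_*=O(K)$ and $B$ is of order $K^2$.

*Hessenberg strategies.* Take $K=n+1$, all $\lambda_k=L-1$, $j$ uniform in $\{1,\dots,n\}$, and $B=n^2M^2/2$. On system $(\lambda,0)$ the strategy explores at most $n/2$ branches.

If $j$ is not among them, every cycle of this run either has reach less than $T$ or lies in a branch other than $j$. By Proposition 2(d), its Hessenberg data are the same on system $(\lambda,j)$. By induction on the moves the two runs coincide, so the strategy fails. Here $W_*=O(n^3)$ and $B$ is of order $n^4$.

*Informed deterministic strategies.* Take $K=n^2+1$ and $B=n^3M^2/3$. Start with $j=0$ and all $\lambda_k=L-1$, and follow the run until it ends or $D=T$. Whenever a branch $k$ becomes explored, lower $\lambda_k$ to the largest $t$ with $T_t\le D$. By Proposition 2(d) this changes nothing the strategy has seen, so the run remains valid for the modified system.

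Let $t_1\le\dots\le t_s$ be the values assigned, in order. Then $t_1=K$, and $s<n/2$ by Proposition 3.

Suppose that $D$ reaches $T$, and put $t_{s+1}=L$. The step that makes a branch explored has reach exactly $T_K$. So if $t_{i+1}>t_i$, the reach $T_{t_{i+1}}$ was first attained by a cycle in one of the first $i$ explored branches. That cycle starts at a degree less than $T_{t_i}+M/2$, and its length is therefore at least $(t_{i+1}-t_i)M/2$.

If one cycle serves several indices $i$, the same argument, applied from the first to the last of them, shows that its length is at least the sum of these amounts. Consequently the work is at least

$$\frac{M^2}4\sum_{i=1}^s(t_{i+1}-t_i)^2\ \ge\ \frac{M^2K^2}{4s}\ >\ \frac{n^3M^2}2,$$

which exceeds $B$.

Thus the run ends with $D<T$. Choose an unexplored branch $j\le n$. It has $\lambda_j=L-1$, and the run on system $(\lambda,j)$ is the same, so it fails. Here $W_*=O(n^4)$ and $B$ is of order $n^5$.

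*Informed randomized strategies.* Take $n\ge16$, $K=n^3$ and $B=\frac14(\log_2n)(K-1)M^2$. Every cycle is then shorter than $n^2M$. For a uniformly random permutation $\sigma$ of $\{1,\dots,n\}$, put

$$\lambda_k=K+\sigma(k)n^2-1,\qquad j=\sigma^{-1}(n).$$

We call $\sigma(k)$ the *rank* of branch $k$.

While all explored branches have rank at most $\rho<n$, we have $D<T_{K+(\rho+1)n^2}$. By Proposition 2(d), inner products below this degree are determined by $\sigma^{-1}(1),\dots,\sigma^{-1}(\rho)$. These values therefore determine the first branch of rank greater than $\rho$ to be explored, if there is one. Conditionally on them, its rank is uniform in $\{\rho+1,\dots,n\}$.

The successive record ranks thus follow a chain that starts at 0 and jumps uniformly upward. If the run ends early, continue the chain with independent jumps. Let $X$ be the number of jumps needed to reach $n$, and put $a_n=\mathbf E\,2^{-X}$. Then $a_0=1$ and $2na_n=a_0+\dots+a_{n-1}$, so

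$$a_n=\prod_{i=1}^n\Big(1-\frac1{2i}\Big)\le n^{-1/2}.$$

By Proposition 3, success requires $X\le\frac14\log_2n$. By Markov's inequality this has probability at most $n^{-1/4}\le1/2$. Here $W_*=O(n^5)$ and $B$ is of order $n^5\log n$. □

When storage limits the cycle length, the same systems show that exhaustive trial is optimal up to a constant factor for two of the classes.

**Corollary 5:** *Restrict all cycles, including those in the definition of $W_*$, to length at most $m_{\max}\ge26$, and consider systems with $W_*$ finite. Running all trials $(m,U)$ with $m\le m_{\max}$ for $U=1,2,4,\dots$ succeeds with work less than $4m_{\max}W_*$. Conversely, there is a constant $a>0$ such that every Hessenberg strategy, and every deterministic informed strategy, fails on some system with probability at least $1/2$ when allowed work $a\,m_{\max}W_*$.*

**Proof:** The last stage has $U<2W_*$, which gives the first statement. For the second, take $n=\lfloor(m_{\max}-12)/7\rfloor$ in the second and third cases above. By (10), $m_j\le m_{\max}$ and $B/W_*$ is at least a constant multiple of $n$. □

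## 4. Well conditioned matrices

The ill conditioning of the examples can be spread over logarithmically many steps.

**Theorem 6:** *If the definition of $F$ is restricted to matrices with $\|A\|\,\|A^{-1}\|\le2$, the first three lower bounds of Table 1 hold with $W$ replaced by $W/(\log W)^2$.*

**Proof:** Choose a moderate $\kappa\ge1$ such that $\kappa^{-1}I\le A^TA\le\kappa I$ throughout the family, and let $J=2+\lceil2\log_2\kappa\rceil$. Define $w_0=0$, $w_J=1$, and $w_i/(1-w_i)=2^{i-1}/\kappa$ for $0<i<J$. Put

$$G_i=(1-w_i)I+w_iA^TA .$$

Then $G_i/2\le G_{i+1}\le2G_i$. For $0<i<J-1$ this holds because each of the two weights changes by a factor between $1/2$ and 2. For $i=0$ and $i=J-1$ it follows from the choice of $\kappa$ and $J$.

Give $(\mathbf R^N)^J$ the inner product with diagonal blocks $G_0,\dots,G_{J-1}$, and define

$$\hat A(y_0,\dots,y_{J-1})=(Ay_{J-1},y_0,\dots,y_{J-2}),\qquad \hat f=(f,0,\dots,0).$$

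The Cholesky factors of the $G_i$ turn this into a system with the Euclidean norm. Since $\|\hat Ay\|^2=\sum_iy_i^TG_{i+1}y_i$, the singular values of $\hat A$ lie in $[2^{-1/2},2^{1/2}]$.

Consider a cycle of length $\ell$ starting at a residual $(r,0,\dots,0)$. Its Krylov vector of index $i+bJ$, where $0\le i<J$, is $A^br$ placed in block $i$. The blocks are orthogonal, so the new residual is $(\tilde r,0,\dots,0)$, where $\tilde r$ results from $\lfloor\ell/J\rfloor$ steps on the original system.

The Hessenberg data of this cycle are determined by those of $\lceil\ell/J\rceil$ original steps. Its vectors in Cholesky coordinates are determined by the inner products of polynomials up to the reach of those steps, and an informed strategy knows these inner products.

A strategy for the new systems can therefore be simulated on the original ones, within the same class and with no more work. The budgets in the proof of Theorem 4 remain insufficient. On the other hand, GMRES($Jm_j$) succeeds in $L+1$ cycles, so the bound (10) grows by a factor of at most $J^2$. Since $J=O(\log(nK))$, the result follows. □

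We close with three remarks on the scope of these results.

First, the examples can be made sparse. Bordering $A$ with a large identity matrix, and $f$ with zeros, gives $NZ\le2N$ and changes no run. The lower bounds use only $c(\ell)\ge\ell^2$, so they hold for the actual multiplication count (1).

Second, the bounds $W^{5/4}$ and $W\log W$ do not charge for examining the vectors. They measure what that information can be worth, and Algorithm 2 is not proposed as a practical solver.

Third, the examples rely on exact stagnation and are not positive real. We do not know the corresponding orders for positive real matrices, or for methods that carry a deflation or augmentation space across restarts.
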